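# Breaking the One-Half Barrier for Submodular Matching, with an Application to Coil Batching

Claude

*Autonomous unpublished manuscript*

This paper studies a decision at the center of coil batching for annealing furnaces: choosing median coils and pairing them with furnaces when the resulting batches compete for the same coils. In abstract form, the problem is to find a matching that maximizes a monotone submodular function. To our knowledge, the best guarantee for this problem has been 1/2 − ε since the work of Lee, Sviridenko, and Vondrák (2010). We show that 1/2 is not the limit. For every graph and every nonnegative monotone submodular function given by a value oracle, a randomized polynomial-time algorithm finds a matching whose expected value is at least $1/2+10^{-45}$ times the optimum. The guarantee extends to $b$-matchings and to the intersection of two transversal matroids. It also holds for coil batching with any number of furnace types, under two conditions: a coil never earns less as a median than it does as an ordinary batch member or when left out, and either batch sizes are bounded or all coils have the same width. The gain is very small, and the algorithm is not practical.

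*Keywords:* batch annealing; batching decisions; submodular maximization; matching; local search; approximation algorithms

## 1. Introduction

Cold rolled steel coils are annealed in batches. Each batch occupies a furnace, and one of its coils, the median, determines the temperature curve. A coil contributes its reward less penalties for its mismatch with the furnace and with the median. Tang et al. (2016) formulated the resulting batching decision problem and solved it at Baosteel by branch-and-price-and-cut and by tabu search. They pointed out what separates it from the $p$-median problem: the clusters and their assignment to furnaces must be chosen together.

How well can this joint decision be made in polynomial time? Each furnace takes one median and each median takes one furnace, so the chosen pairs form a matching. A coil can be annealed only once, so the pairs have diminishing returns. Under a condition stated in §3.1, the problem is therefore a case of the following one.

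> **Submodular matching.** Given a graph $G=(V,E)$, possibly with parallel edges, and a value oracle for a monotone submodular function $f:2^E\to\mathbb R_+$, find a matching of maximum value.

The greedy rule guarantees 1/3 of the optimum. Local search along alternating paths guarantees a fraction arbitrarily close to 1/2. The natural relaxations also stop at 1/2. On a four-cycle whose opposite edges cover the same element, the half-integral point covers both elements, whereas a matching covers only one. Our main result is that this barrier can be crossed.

**Theorem 1.** *There is a randomized polynomial-time algorithm for submodular matching whose expected value is at least $1/2+10^{-45}$ times the optimum.*

The proof exploits a second-order effect. Suppose a local optimum has exactly half the optimal value. Cut an optimal matching into short pieces and swap in a random fraction $\delta$ of them. To first order, nothing is gained. However, the edges brought in by one swap make up for some of the value removed by another, and this gains an amount of order $\delta^2$. Three obstacles stand in the way.

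1. Cutting into pieces of length $L$ normally loses a fraction $1/L$ of the value swapped. Swaps avoid one another only if $\delta$ is below $1/L$, so this loss exceeds the gain. We steer the local search to a matching for which the loss is only about $1/L^2$.
2. The worth of a swap depends on which other swaps will be made. We learn a suitable distribution of swaps by regret minimization.
3. The pieces that would make up for a swap may be exactly those that overlap it. We show that they then form an improving exchange of bounded size, and we collect such exchanges separately.

We have not optimized the constant, and the exponent of the running time is enormous. The result concerns what is possible in polynomial time and does not compete with the methods used in steel plants.

Section 2 discusses earlier work, and §3 reduces coil batching to submodular matching. Sections 4 and 5 describe the two stages of the algorithm. Section 6 proves Theorem 1 and derives its consequences, and §7 concludes. Proofs of the lemmas are in the appendix.

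## 2. Related Literature and Problem Complexity

Fisher et al. (1978) proved the greedy bound of 1/3 for the intersection of two matroids, which includes bipartite matching. Lee et al. (2010) improved it to $1/2-\varepsilon$ by local search. Feldman et al. (2011) obtained the same ratio for $b$-matchings in general graphs. Ward (2012) improved the ratio for exchange systems of higher order, but not for matchings. Recently, Chekuri et al. (2026) studied the version in which the matching must be perfect. Hajiaghayi et al. (2026) studied the streaming version and gave a nearly lossless rounding for fractional matchings with small coordinates. We know of no earlier ratio above 1/2 for the general problem.

Better ratios are known in special cases. Under one matroid constraint the ratio is $1-1/e$ (Calinescu et al. 2011), and this cannot be improved unless P = NP (Feige 1998). The hardness carries over to submodular matching. If each edge covers a single weighted element, the bipartite problem is weighted three-dimensional matching. There the linear programming relaxation has gap 2 (Chan and Lau 2012). The ratio 1/2 of Berman (2000) was first surpassed by Neuwohner (2021) and later raised by Thiery and Ward (2023). These analyses rely on each edge conflicting with other edges through only three elements.

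Several of our tools come from earlier work.

- The first stage combines the path exchanges of Lee et al. (2010) with a potential that evaluates random subsets, as in Filmus and Ward (2014).
- Taziki and Zenklusen (2026) improve a weighted set packing by sampling from a fractional packing of swaps, and our second stage has the same outline.
- Discarding overlapping samples is a simple form of contention resolution (Chekuri et al. 2014).
- Regret minimization was applied to submodular maximization by Streeter and Golovin (2008). We use the gradient method of Zinkevich (2003).
- Discounting a submodular gain against a linear cost appears in Sviridenko et al. (2017).

For coil batching, Tang et al. (2016) inferred from a result of Lin and Vitter (1992) that no constant guarantee is possible. That result concerns cost minimization and does not transfer to reward maximization. Under our conditions, Lemma 1 and the results above already give $1/2-\varepsilon$. The new guarantee matters when furnaces differ, because with identical furnaces the constraint is a single matroid.

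## 3. Problem Description and Formulation

### 3.1. Constraints and Requirements

We use the set-packing model of Tang et al. (2016), in which a furnace may stay empty. A *scenario* $(j,k,B)$ consists of a furnace $j$, a median $k$, and a set $B\ni k$ of coils that are eligible for $j$, are compatible with $k$, and together fit the height of $j$. Coil $i\in B$ earns

$$v_{ijk}=F_i-C_{1ij}-C_{2ik}.$$

Here $F_i$ is its reward, $C_{1ij}$ is its furnace penalty, and $C_{2ik}\ge0$ is its mismatch with the median, with $C_{2kk}=0$. A plan selects at most one scenario per furnace, with disjoint coil sets, and the objective is to maximize total earnings. The eligibility and compatibility relations are arbitrary.

**Assumption 1.** Whenever coil $k$ can be the median in furnace $j$, the value $v_{kjk}$ is nonnegative and is at least what $k$ earns as a nonmedian coil in any scenario.

The assumption holds, for example, if each coil has the same penalty in all furnaces that accept it, and this penalty does not exceed its reward. It can fail for general furnace penalties.

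**Assumption 2.** Either the number of coils in a batch is bounded by a constant, or all coils have the same width.

The first alternative is natural, because every coil needs a 70 mm convector plate.

### 3.2. Problem Formulation

**Lemma 1.** *Under Assumptions 1 and 2, coil batching reduces in polynomial time to submodular matching in a bipartite graph, with no loss in the approximation ratio.*

*Proof.* See the appendix.

From now on we work with submodular matching. We assume that $f(\emptyset)=0$ and that there are no isolated vertices. We write $f(X\mid Y)=f(X\cup Y)-f(Y)$. Two edges *meet* if they share an endpoint.

Let $O$ be an optimal matching and let $\nu=\max_e f(\{e\})$, so that $\nu\le f(O)\le|E|\nu$. We may assume $\nu>0$. The algorithm uses only $\nu$, and in the analysis we scale $f$ so that $f(O)=1$.

*Parameters:*

| Symbol | Value | Role |
|---|---|---|
| $t$ | $10^{-8}$ | probability of freezing an edge |
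| $L$ | $10^{10}$ | maximum size of a swap |
| $\delta$ | $10^{-13}$ | sampling rate of swaps |
| $\varepsilon$ | $4L\delta=0.004$ | bound on the overlap probability |
| $\theta$ | $3\delta$ | discount in the reserve search |
| $\beta$ | $\delta^2/100$ | weight in the potential |
| $\gamma$ | $\beta t^2/4=2.5\times10^{-45}$ | target improvement |
| $\ell$ | $2/\gamma$ | maximum size of a first-stage move |

The following facts are standard. The weights in (a) and (b) may be probabilities.

**Lemma 2.** *Let $h$ be monotone submodular with $h(\emptyset)=0$. Order a set $X$, and let $h_e=h(e\mid X_{<e})$. Then $\sum_{e\in X}h_e=h(X)$, and every $Y\subseteq X$ satisfies*

$$h(Y)\ge\sum_{e\in Y}h_e\ge h(X)-h(X\setminus Y).$$

*Consequently, for sets $Y_i\subseteq X$ with weights $\lambda_i\ge0$:*

*(a) if every element is covered with weight at least $c$, then $\sum_i\lambda_ih(Y_i)\ge c\,h(X)$;*

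*(b) if every element is covered with weight at most $c$, then $\sum_i\lambda_i[h(X)-h(X\setminus Y_i)]\le c\,h(X)$.*

*Proof.* See the appendix.

## 4. Local Search for a Base Matching

### 4.1. Potential Function

Let $f_t(X)$ be the expected value of a random subset of $X$ that retains each edge independently with probability $t$. The potential

$$\Phi(X)=f(X)+\beta f_t(X)$$

is monotone submodular. A move adds a matching of at most $\ell$ edges and deletes the current edges that it meets. Starting from the empty matching, we make improving moves until none increases $\Phi$ by more than $\gamma\nu/|E|$. The result is the *base matching* $A$.

For an edge set $P$, let $\partial P$ be the set of edges of $A$ that meet an edge of $P$.

**Lemma 3.** *The base matching has the following properties.*

*(i) $f(A)\ge1/2-\beta$.*

*(ii) If $f(A)\le1/2+\gamma$, then $f_t(A)\ge t-2t^2$ and $f(A\cup O)\le1+2\beta$.*

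*(iii) For any family of disjoint sets $P\subseteq O$, each of at most $\ell$ edges, whose sets $\partial P$ are also disjoint,*

$$\sum_P\big(f(P\mid A)-f(\partial P\mid A\setminus\partial P)\big)^+\le2\beta.$$

*Proof.* See the appendix.

Part (ii) is the purpose of the potential. If $A$ has only half the optimal value, then a random fraction $t$ of it is worth about $t$, which is twice its proportional share.

### 4.2. Freezing and Cutting

The algorithm *freezes* each edge of $A$ independently with probability $t$. Frozen edges are never removed. Let $Z$ be the set of frozen edges. Order $A$ with $Z$ first, and let $w_a$ be the marginal value of $a\in A\setminus Z$ given its predecessors. By Lemma 2,

$$W:=w(A\setminus Z)=f(A)-f(Z),\qquad f(A\setminus Y)\ge f(A)-w(Y)\quad\text{for }Y\subseteq A\setminus Z. \tag{1}$$

The next definitions are used only in the analysis. Consider the subgraph formed by $A\setminus Z$ and the edges of $O$ that meet no frozen edge. If a component of this subgraph has between 1 and $L$ edges of $O$, we call the set of those edges a *piece*. Let $O^*$ be the union of the pieces, and define

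$$\begin{aligned}
\sigma&=W-f(O^*\mid A),\\
\Gamma&=(1-\tfrac\delta2)f(O^*\mid A)-(1-\delta)W-\delta f(A\mid O^*)-\varepsilon(\sigma+2\beta)-11\varepsilon\delta.
\end{aligned}\tag{2}$$

The quantity $\sigma$ bounds the first-order loss from swapping in all the pieces. The quantity $\Gamma$ will bound the rate of gain in the second stage.

**Lemma 4.** *If $f(A)\le1/2+\gamma$, then $\mathbb E_Z[\sigma]\le4t^2$ and $\mathbb E_Z[\Gamma]\ge\delta/5$.*

*Proof.* See the appendix.

## 5. Randomized Swap Algorithm

Throughout this section, $A$ and $Z$ are fixed.

### 5.1. Sampling Swaps

A *swap* is a nonempty matching of at most $L$ edges that meets no frozen edge. Let $\mathcal P$ be the set of swaps. The *footprint* $V(P)$ of a matching $P$ is the set of endpoints of $P\cup\partial P$, so $|V(P)|\le4|P|$. Two swaps *overlap* if their footprints intersect. The fractional packings of swaps form the polytope

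$$\mathcal Y=\Big\{y\in\mathbb R_+^{\mathcal P}:\ \sum_{P:\,v\in V(P)}y_P\le1\ \text{ for all }v\in V\Big\}.$$

The pieces are swaps with disjoint footprints, so their incidence vector $y^*$ belongs to $\mathcal Y$.

Given $y\in\mathcal Y$, let $\omega$ be a Poisson process on $\mathcal P\times[0,1]$ in which swap $Q$ arrives at rate $\delta y_Q$. We use the following terms.

- An arrival is *accepted* if it overlaps no other arrival, earlier or later.
- A swap $P\in\mathcal P$ is *free* if it overlaps no arrival.
- $R$ is the union of $\partial Q$ over all accepted arrivals $Q$.
- $S_\tau$ is the union of the accepted arrivals with time less than $\tau$.
- An edge is *hit* if it has an endpoint in the footprint of some arrival. For an edge set $X$, we write $X^\circ$ for its edges that are not hit.

The constraints of $\mathcal Y$ give

$$\Pr(a\in R)\le\delta,\qquad\Pr(e\text{ is hit})\le2\delta,\qquad\sum_{Q\text{ overlaps }P}y_Q\le4L\quad(P\in\mathcal P). \tag{3}$$

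In particular, the expected number of arrivals that overlap a given swap is at most $\varepsilon$.

### 5.2. Reserve Search

A *reserve* is a pair $(T,D)$, where $T$ is a matching and $\partial T\subseteq D\subseteq A\setminus Z$. The edges of $D$ will be deleted, and those of $T$ will be inserted unless they are hit. For the given $y$, define

$$K(T,D)=\mathbb E\,f\big(T^\circ\mid A\setminus(R\cup D)\big),\qquad\Psi(T,D)=(1-\theta)K(T,D)-w(D).$$

A step of the reserve search is specified by a swap $Q$ and a matching $J$ that has at most $4L^2$ edges and meets no frozen edge. The step does the following.

1. It deletes from $T$ every edge with an endpoint in $V(Q)\cup V(J)$.
2. It adds $J$ to $T$.
3. It adds $\partial Q\cup\partial J$ to $D$.

Starting from $(\emptyset,\emptyset)$, we make improving steps until none increases $\Psi$ by more than $\theta\nu/|V|$. Write $K=K(T,D)$ for the final reserve. Since $\Psi\ge0$,

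$$w(D)\le(1-\theta)K. \tag{4}$$

The reserve depends on $y$ but not on the realization of $\omega$ that is drawn next.

### 5.3. Payoffs

For $\tau\in[0,1]$, let

$$X_\tau=\big(A\setminus(R\cup D)\big)\cup T^\circ\cup S_\tau.$$

Each $X_\tau$ is a matching, and $X_1$ is the candidate solution. Notice that $X_\tau$ reflects all removals, including those made after time $\tau$. Put

$$\varphi(\tau)=\mathbb E f(X_\tau)-f(A),\qquad\bar\varphi=\int_0^1\varphi(\tau)\,d\tau.$$

Draw $\tau$ uniformly and independently of $\omega$, and let $\rho(\tau)=1-\delta(1-\tau)$. The *payoff* of a swap $P$ is

$$g_P=\mathbf 1[P\text{ is free}]\,\big(\rho(\tau)f(P\mid X_\tau)-(1-\delta)w(\partial P)\big). \tag{5}$$

One sample determines the whole vector $g$, and $|g_P|\le f(O)$.

The first of the next two lemmas says that a large payoff for $y$ is a real gain. The second says that the pieces earn a large payoff, whatever $y$ is.

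**Lemma 5.** *For every $y\in\mathcal Y$ and its final reserve,*

$$\delta\,\mathbb E\langle g,y\rangle\le\varphi(1)-\delta\bar\varphi-(1-\delta)\theta K.$$

*Proof.* See the appendix.

**Lemma 6.** *For every $y\in\mathcal Y$ and its final reserve,*

$$\mathbb E\langle g,y^*\rangle\ge\Gamma-\bar\varphi-2K.$$

*Proof.* See the appendix.

**Swap Algorithm**

*Step 1.* Compute $A$, draw $Z$, and compute $w$. Set $y^1=0$ and $I=\lceil(10|E||\mathcal P|/\delta)^2\rceil$.

*Step 2.* For $i=1,\ldots,I$:

- Run the reserve search for $y^i$.
- Draw $(\omega,\tau)$, and record the candidate $X_1$ and the payoff vector $g^i$.
- Let $y^{i+1}$ be the Euclidean projection of $y^i+g^i/(|E|\nu\sqrt I)$ onto $\mathcal Y$.

*Step 3.* Return the best matching among $A$ and the $I$ candidates.

## 6. Performance of the Algorithm

*Proof of Theorem 1.* We first consider the running time. All neighborhoods and the set $\mathcal P$ have polynomial size. The expectations in $\Phi$ and $\Psi$ are estimated by sampling, to within one eighth of the relevant tolerance, and a move is made when its estimated gain exceeds half the tolerance. Each move then truly gains at least a quarter of the tolerance. Both objectives are at most $2|E|\nu$, so both searches stop after polynomially many moves with the stated terminal properties.

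By Hoeffding's inequality, the probability that any estimate is inaccurate can be made smaller than any inverse polynomial. The same is true of the errors from finite precision. All quantities below are polynomially bounded, so these errors together cost less than $\gamma/2$. We argue as if they were absent.

If $f(A)>1/2+\gamma$, we are done. Suppose otherwise. Combining Lemmas 5 and 6 cancels $\bar\varphi$ and gives

$$\varphi(1)\ge\delta\Gamma+\big((1-\delta)\theta-2\delta\big)K-\delta\,\mathbb E\langle g,y^*-y\rangle\ge\delta\Gamma-\delta\,\mathbb E\langle g,y^*-y\rangle. \tag{6}$$

This holds in each iteration, conditional on the past. Both $\Gamma$ and $y^*$ depend only on $Z$.

Let $\hat g^i=g^i/(|E|\nu)$, so that $\|\hat g^i\|^2\le|\mathcal P|$. Projection does not increase the distance to $y^*$. Hence

$$\|y^{i+1}-y^*\|^2\le\|y^i-y^*\|^2-\frac2{\sqrt I}\langle\hat g^i,y^*-y^i\rangle+\frac{|\mathcal P|}I.$$

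Sum over $i$ and use $\|y^*\|^2\le|\mathcal P|$ and $\nu\le1$. For every realization,

$$\frac1I\sum_{i=1}^I\langle g^i,y^*-y^i\rangle\le\frac{|E||\mathcal P|}{\sqrt I}\le\frac\delta{10}.$$

Now average (6) over the iterations and over $Z$. By Lemmas 3(i) and 4, the average candidate has expected value at least

$$f(A)+\delta\Big(\frac\delta5-\frac\delta{10}\Big)=f(A)+10\beta\ge\frac12+9\beta>\frac12+\gamma.$$

Allowing for the errors, the output has expected value at least $1/2+\gamma/2>1/2+10^{-45}$. ∎

**Corollary 1.** *Under Assumptions 1 and 2, coil batching with any number of furnace types has a randomized polynomial-time $(1/2+10^{-45})$-approximation.*

*Proof.* Combine Lemma 1 and Theorem 1. ∎

The corollary covers multishift planning with known arrivals when furnace start times are fixed and rewards do not depend on the shift. Treat each start as a separate furnace, and express release and due dates through eligibility.

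**Corollary 2.** *The guarantee of Theorem 1 also holds for $b$-matchings in general graphs, and for common independent sets of two transversal matroids given by bipartite presentations.*

*Proof.* For $b$-matchings, replace each vertex $v$ by $\min\{b_v,\deg v\}$ copies, and replace each edge by one copy for each pair of copies of its endpoints. For transversal matroids, replace each element by one edge for each pair consisting of a neighbor in the first presentation and a neighbor in the second.

In both cases, value a set of new edges by $f$ applied to the set of their originals. This function is monotone submodular. The sets of originals of matchings are exactly the feasible sets. ∎

## 7. Conclusions

We have shown that monotone submodular maximization over matchings can be approximated within a constant strictly above 1/2. Under Assumptions 1 and 2, the same is true of the joint choice of median coils and furnaces.

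Three questions remain. First, the best ratio for submodular matching is now known to lie between $1/2+10^{-45}$ and $1-1/e$, unless P = NP, and our argument does not indicate where. Second, the proof needs arbitrary unions of pieces to be feasible exchanges, so it does not cover two general matroids. Third, general furnace penalties can make it costly to appoint a coil as a median. The objective is then no longer monotone, and Corollary 1 does not apply.

## Appendix. Proofs

In the analysis we take $O$ to be disjoint from $A$, replacing common edges by parallel copies that $f$ treats as the originals. Whenever such a copy is inserted, its original is deleted, so no value of $f$ or $\Phi$ on a matching changes. The components of $A\cup O$ are then alternating paths and cycles.

We use the Mecke formula (Last and Penrose 2017, Theorem 4.1). For bounded measurable $h$,

$$\mathbb E\sum_{(Q,\tau)\in\omega}h(Q,\tau,\omega)=\delta\sum_Qy_Q\int_0^1\mathbb E\,h\big(Q,\tau,\omega\cup\{(Q,\tau)\}\big)\,d\tau.$$

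### Proof of Lemma 1

*Bounded batch size.* There are polynomially many scenarios. For each scenario $(j,k,B)$, create an edge between furnace $j$ and coil $k$. For an edge set $X$, let

$$f(X)=\sum_i\max\big(\{0\}\cup\{v_{ijk}:(j,k,B)\in X,\ i\in B\}\big).$$

This function is monotone submodular. Every plan is a matching whose $f$-value is at least the value of the plan.

Conversely, take a matching $M$. Keep each median in its own batch. Keep each other coil only in a batch where it earns most, and drop it if that amount is not positive. The batches remain feasible. By Assumption 1, each median also earns its maximum, so the plan has value $f(M)$.

*Equal widths.* Each furnace $j$ holds a fixed number $r_j$ of coils, which we may cap at the total number of coils. Create an edge for each feasible pair $(j,k)$. Give it one slot that accepts only $k$, and $r_j-1$ slots that accept the other eligible coils compatible with $k$. A coil $i$ earns $v_{ijk}$ in these slots.

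Let $f(X)$ be the maximum value of an assignment of distinct coils to distinct slots of the edges in $X$. The value of an assignment problem is monotone submodular in the available slots (Shapley 1962), so $f$ is monotone submodular.

Again, every plan gives a matching of at least the same value. Given a matching and an optimal assignment for it, move each median to its own slot. By Assumption 1 this loses nothing, and the result is a plan. ∎

### Proof of Lemma 2

The sum telescopes. For $e\in Y$, submodularity gives $h(e\mid Y\cap X_{<e})\ge h_e$, and summing proves the first inequality. Applying it to $X\setminus Y$ proves the second. Parts (a) and (b) follow by taking weighted sums, because $h_e\ge0$. ∎

### Proof of Lemma 3

For $P\subseteq O$ with $|P|\le\ell$, submodularity and the terminal condition give

$$\Phi(P\mid A)-\Phi(\partial P\mid A\setminus\partial P)\le\Phi\big((A\setminus\partial P)\cup P\big)-\Phi(A)\le\gamma/|E|. \tag{7}$$

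We form a weighted family of sets $P$.

- If a component of $A\cup O$ has between 1 and $\ell$ edges of $O$, take the set of those edges with weight 1.
- In a larger component, take every window of $\ell$ consecutive edges of $O$ with weight $1/\ell$. Windows are cyclic on a cycle. On a path we also include the windows truncated at either end.

Each edge of $O$ is covered with weight 1, so the total weight is at most $|E|$. Each edge of $A$ belongs to $\partial P$ with total weight at most $1+1/\ell$. Sum (7) over the family. Lemma 2 and $\Phi(A)\le2$ give

$$\Phi(O\mid A)\le(1+1/\ell)\Phi(A)+\gamma\le\Phi(A)+2\gamma. \tag{8}$$

We have $f(O\mid A)\ge1-f(A)$. Applying Lemma 2(a) to the random subset of $O$ gives $f_t(O\mid A)\ge t(1-f_t(A))$. Therefore (8) implies

$$\beta\big[t-(1+t)f_t(A)\big]\le2f(A)-1+2\gamma. \tag{9}$$

The bracket is at least $-1$, so $f(A)\ge1/2-\beta/2-\gamma$. This proves (i).

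If $f(A)\le1/2+\gamma$, the right side of (9) is at most $4\gamma=\beta t^2$. Thus

$$f_t(A)\ge\frac{t-t^2}{1+t}\ge t-2t^2.$$

Also, (8) gives $f(A\cup O)\le2f(A)+\beta+2\gamma\le1+2\beta$. This proves (ii).

Finally, (7) gives

$$\big(f(P\mid A)-f(\partial P\mid A\setminus\partial P)\big)^+\le\gamma/|E|+\beta f_t(\partial P\mid A\setminus\partial P).$$

By Lemma 2(b), the right sides sum to at most $\gamma+\beta\le2\beta$. This proves (iii). ∎

### Proof of Lemma 4

An edge $o\in O$ meets a frozen edge with probability at most $2t$. Suppose instead that its component has more than $L$ edges of $O$. Then, in one of the two directions from $o$, the next $L/2$ edges of $A$ are all unfrozen. This has probability at most $2(1-t)^{L/2}\le2e^{-50}\le t^2$. Hence

$$\Pr(o\in O^*)\ge1-2t-t^2.$$

By Lemmas 2(a) and 3(ii),

$$\begin{aligned}
\mathbb E f(O^*\mid A)&\ge(1-2t-t^2)(\tfrac12-\gamma)\ge\tfrac12-t-t^2,\\
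\mathbb E\,W&=f(A)-f_t(A)\le\tfrac12-t+3t^2,\\
\mathbb E f(A\mid O^*)&\le(1+2\beta)-(1-2t-t^2)\le4t.
\end{aligned}$$

The first two lines give $\mathbb E\sigma\le4t^2$. Substituting all three in (2) and using $t^2=\delta/1000$,

$$\begin{aligned}
\mathbb E\Gamma&\ge\tfrac\delta2(\tfrac12-t)-4t^2-4\delta t-5\varepsilon t^2-11\varepsilon\delta\\
&=\delta\,(0.25-4.5\times10^{-8}-0.004-0.00002-0.044)\ \ge\ \delta/5.
\end{aligned}$$

∎

### Proof of Lemma 5

Let $x=\mathbb E\,w(R)$. Accepted arrivals have disjoint sets $\partial Q$, so the Mecke formula gives

$$x=\delta\sum_Py_P\Pr(P\text{ is free})\,w(\partial P). \tag{21}$$

By (1) and (4),

$$\varphi(0)\ge-x-w(D)+K\ge-x+\theta K. \tag{22}$$

At an accepted arrival $(Q,\tau)$, the value $f(X_\tau)$ jumps by $f(Q\mid X_\tau)$. Summation by parts gives

$$\mathbb E\sum_{(Q,\tau)\text{ accepted}}\rho(\tau)f(Q\mid X_\tau)=\varphi(1)-\varphi(0)-\delta\big(\bar\varphi-\varphi(0)\big). \tag{23}$$

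Now add an arrival $(P,\tau)$ to $\omega$. It is accepted exactly when $P$ is free in $\omega$. In that case the status of every other arrival is unchanged. The set $X_\tau$ can only shrink, since more edges are removed or hit, so the marginal value of $P$ can only grow. By the Mecke formula, the left side of (23) is therefore at least

$$\delta\sum_Py_P\,\mathbb E\big[\mathbf 1[P\text{ is free}]\,\rho(\tau)f(P\mid X_\tau)\big].$$

Subtracting $(1-\delta)$ times (21) yields

$$\delta\,\mathbb E\langle g,y\rangle\le\varphi(1)-\delta\bar\varphi-(1-\delta)\big(\varphi(0)+x\big).$$

The lemma follows from (22). ∎

### Proof of Lemma 6

In this proof, $P$ ranges over the pieces. Let $W^*=w(\partial O^*)=\sum_Pw(\partial P)$, so that $W^*\le W\le1$. Fix an order on $O^*$. For $J\subseteq O^*$, define

$$m_J(X)=\sum_{o\in J}f(o\mid X\cup O^*_{<o}).$$

This quantity is additive in $J$ and nonincreasing in $X$. It satisfies $m_J(X)\le f(J\mid X)$, with equality for $J=O^*$.

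We compare the payoff of the free pieces with that of all pieces. Since $X_0\subseteq X_\tau$ and $\rho\le1$, definition (5) and the bounds (3) give

$$\mathbb E\langle g,y^*\rangle\ge\mathbb E\big[\rho(\tau)f(O^*\mid X_\tau)\big]-(1-\delta)W^*-\varepsilon\delta-\Lambda, \tag{24}$$

where

$$\Lambda=\mathbb E\sum_{P\text{ not free}}\big(m_P(X_0)-w(\partial P)\big).$$

*Step 1: the value of all pieces.* Apply Lemma 2 to $f(\,\cdot\mid O^*)$ on $A$, in the order that defines $w$. The resulting weights sum to $f(A\mid O^*)$, and on $A\setminus Z$ they are at most $w$. Each edge lies in $R$ with probability at most $\delta$. Hence

$$\mathbb E f\big(O^*\cup(A\setminus(R\cup D))\big)\ge f(O^*\cup A)-\delta f(A\mid O^*)-w(D).$$

By monotonicity and (4), for each fixed $\tau$,

$$\mathbb E f(O^*\mid X_\tau)\ge f(O^*\mid A)-\delta f(A\mid O^*)-K-\varphi(\tau).$$

By (22), $\varphi(\tau)\ge\varphi(0)\ge-\delta$, so $\int_0^1\rho\varphi\le\bar\varphi+\delta^2$. Since $\int_0^1\rho=1-\delta/2$,

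$$\mathbb E\big[\rho(\tau)f(O^*\mid X_\tau)\big]\ge(1-\tfrac\delta2)f(O^*\mid A)-\delta f(A\mid O^*)-K-\bar\varphi-\delta^2. \tag{25}$$

*Step 2: reducing $\Lambda$ to single arrivals.* Let

$$d_P=\big(w(\partial P)-m_P(A\cup T)\big)^+.$$

Since $X_0\subseteq A\cup T$, we always have $m_P(X_0)-w(\partial P)+d_P\ge0$.

We first bound $\sum_Pd_P$. We have $m_P(A)\le f(P\mid A)$ and $w(\partial P)\ge f(\partial P\mid A\setminus\partial P)$. Lemma 3(iii) thus gives $\sum_P(m_P(A)-w(\partial P))^+\le2\beta$. Therefore

$$\sum_P\big(w(\partial P)-m_P(A)\big)^+\le W^*-f(O^*\mid A)+2\beta\le\sigma+2\beta.$$

The differences $m_P(A)-m_P(A\cup T)$ are nonnegative and sum to at most $f(T\mid A)$. By (3) and Lemma 2(a),

$$K\ge\mathbb E f(T^\circ\mid A)\ge(1-2\delta)f(T\mid A).$$

It follows that $\sum_Pd_P\le\sigma+2\beta+2K$.

Let $n_P$ be the number of arrivals that overlap $P$. Then $\mathbb E n_P\le\varepsilon$, and

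$$\Lambda\le\mathbb E\sum_Pn_P\big(m_P(X_0)-w(\partial P)+d_P\big). \tag{26}$$

For a swap $Q$, let $J_Q$ be the union of the pieces that overlap $Q$. There are at most $4L$ such pieces, so $(Q,J_Q)$ specifies a valid step of the reserve search. Let $\Delta_Q$ be the set of edges that this step deletes from $T$, and put

$$D_Q=D\cup\partial Q\cup\partial J_Q,\qquad C_Q=\big(A\setminus(R\cup D_Q)\big)\cup(T\setminus\Delta_Q)^\circ.$$

Adding an arrival of $Q$ to $\omega$ can add only edges of $\partial Q$ to $R$. The only edges of $T$ that it newly hits lie in $\Delta_Q$. Thus the set $X_0$ of the enlarged process contains the set $C_Q$ of the original process. Applying the Mecke formula to (26) gives

$$\Lambda\le\delta\sum_Qy_Q\big(\mathbb E\,m_{J_Q}(C_Q)-w(\partial J_Q)\big)+\varepsilon(\sigma+2\beta+2K). \tag{27}$$

*Step 3: using the terminal condition of the reserve search.* Separating the edges of $J_Q$ that are hit, we obtain

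$$\mathbb E\,m_{J_Q}(C_Q)\le\mathbb E f(J_Q^\circ\mid C_Q)+2\delta\,m_{J_Q}(\emptyset). \tag{28}$$

Let $\kappa_Q=K-K(T\setminus\Delta_Q,D)$. Enlarging $D$ cannot decrease $K(\cdot,D)$. Hence the step $(Q,J_Q)$ increases $K$ by at least $\mathbb E f(J_Q^\circ\mid C_Q)-\kappa_Q$. It increases $w(D)$ by at most $w(\partial J_Q)+w(\partial Q\setminus\partial J_Q)$.

The step improves $\Psi$ by at most $\theta/|V|$. Since $1/(1-\theta)\le1+2\theta\le2$,

$$\mathbb E f(J_Q^\circ\mid C_Q)-w(\partial J_Q)\le\kappa_Q+2\theta\,w(\partial J_Q)+2w(\partial Q\setminus\partial J_Q)+\frac{2\theta}{|V|}. \tag{29}$$

We sum (28) and (29) with weights $y_Q$, using four observations.

- By (3), each piece lies in $J_Q$ with total weight at most $4L$. Hence $\sum_Qy_Qm_{J_Q}(\emptyset)\le4L$ and $\sum_Qy_Qw(\partial J_Q)\le4L$.
- A vertex lies in $V(Q)$ with total weight at most 1. It lies in the footprint of at most one piece, and hence in $V(J_Q)$ with total weight at most $4L$. So an edge of $T$ lies in $\Delta_Q$ with total weight at most $8L+2\le10L$. The function $K(\cdot,D)$ is monotone submodular on subsets of $T$, and Lemma 2(b) gives $\sum_Qy_Q\kappa_Q\le10LK$.
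- An edge of $\partial Q\setminus\partial J_Q$ lies outside $\partial O^*$, because otherwise the corresponding piece would overlap $Q$. Hence $\sum_Qy_Qw(\partial Q\setminus\partial J_Q)\le W-W^*$.
- $\sum_Qy_Q\le|V|$.

The sum in (27) is therefore at most

$$10LK+10\theta L+2(W-W^*)+2\varepsilon.$$

We have $10\theta L=7.5\varepsilon$ and $10L\delta+2\varepsilon=4.5\varepsilon\le1$. Thus

$$\Lambda\le K+2\delta(W-W^*)+9.5\,\varepsilon\delta+\varepsilon(\sigma+2\beta). \tag{30}$$

Finally, substitute (25) and (30) in (24). Use

$$(1-\delta)W^*+2\delta(W-W^*)\le(1-\delta)W\qquad\text{and}\qquad\delta^2+10.5\,\varepsilon\delta\le11\varepsilon\delta.$$

By (2), the result is $\mathbb E\langle g,y^*\rangle\ge\Gamma-\bar\varphi-2K$. ∎
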